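\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\rn}{rn}
\DeclareMathOperator{\sh}{share}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{The Last Singular Vector of an Overloaded\\ Attention Head Is Not a Feature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The singular vectors of an attention head are increasingly read as features. Two observations about the bottom of the spectrum remain unexplained: in a toy model, surplus features collect on the last singular vector, and in Pythia, the smallest singular values often supply the largest terms of attention. We ask whether the last singular vector is a different kind of object from the others. First, we prove that it is, for a head of rank $H$ trained on $K$ orthonormal feature pairs, when $K\to\infty$ and $K/H$ tends to any ratio above one. For every context length and logit scale, each global minimizer of the softmax loss has a last singular value that separates from the rest. Its singular vectors become orthogonal to every feature, yet carry a fixed share of attention. Next, we show that when pair weights have a long tail, the first $H-1$ singular vectors align with features while the last carries asymptotically all of the attention. Attention is then maximally sparse, on the one direction that is not a feature. Finally, for weak, linearly declining logits, we show that the effect begins sharply at $K-H=2K/\ln K$.
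\end{abstract}

\section{Introduction}

A convenient way to look for the features used by an attention head is to take the singular value decomposition of its QK matrix $\Omega=W_Q^\top W_K$ \citep{merullo,fc24}. \citet{flc} give this practice a foundation. They show in a toy model that singular vectors line up with the features a head attends to, which they call \emph{singular vector--feature (SVF) alignment}, and they prove it for a single feature pair. For real models they propose a test, \emph{sparse attention decomposition} (SAD): a few singular directions should account for an attention score.

Two of their findings concern the bottom of the spectrum. When the toy head has more feature pairs than dimensions, the surplus pairs gather on the singular vector with the smallest singular value (their Appendix~E). And in Pythia, the largest contributions to attention often come from among the smallest singular values (their Figure~8). The first finding is reported as a surprise, and the second as support for alignment. Read together, they suggest a new question.

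\begin{tcolorbox}[colback=red!5!white,colframe=red!50!black,title=Research Questions]
Is the last singular vector of a head a different kind of object from the others? If so, what does it compute, and can sparse attention decomposition tell it apart from a feature?
\end{tcolorbox}

Call a head \emph{overloaded} if its rank $H$ is less than the number $K$ of feature pairs it should attend to. With orthonormal features, the natural guess is that the head keeps the $H$ strongest pairs and drops the rest. The last singular vector would then be the least important feature. We show that this guess fails once the overload is large enough, and that the cause is simply that feature strengths are nonnegative.

\begin{tcolorbox}[colback=red!5!white,colframe=red!50!black,title=Main Results]
\begin{itemize}
\item An optimal overloaded head spends one dimension on its response to the average query.
\item At any overload ratio, the last singular value detaches from the spectrum. Its singular vectors align with no feature, but carry a fixed share of attention.
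\item With long-tailed weights, SAD is as strong as possible and selects the only misaligned direction.
\item With weak, linearly declining logits, alignment survives up to $2K/\ln K$ surplus pairs, and the constant $2$ is sharp.
\end{itemize}
\end{tcolorbox}

\section{Background}

The alignment theorems of \citet{flc} concern a teacher that the head can reproduce exactly, and they leave the overloaded case open. \citet{lee} also observe superposition in a toy head with too few dimensions. \citet{chlon} use the Eckart--Young theorem to describe rank-limited heads under squared error on logits. They note that this covers nearly flat softmax attention, and they treat peaked attention experimentally. \textbf{We know of no earlier description of the singular vectors of softmax-optimal heads under a binding rank constraint at arbitrary logit scale.}

Small singular values have been studied for other weight matrices. \citet{staats} find informative outliers below the bulk of the spectrum in transformers. They explain them with a linear student whose weights contain correlated noise. Our outlier involves no noise: it belongs to the exact minimizer of the population loss.

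Several ingredients of our analysis are known. \citet{yin} split attention logits into a centered pairwise term and a term produced by the mean query. The first component of uncentered PCA is often close to the mean \citep{cadima}. Our weak-logit limit is a reduced-rank regression \citep{izenman}, which we study through secular equations \citep{golub}. A low-rank perturbation creates an outlier with no threshold when the relevant transform diverges at the spectral edge \citep{bgn}. The classical example is the bound state that \citet{cooper} found at a sharp cutoff in a band of energy levels. Our contribution is to show that training a softmax head produces such a cutoff, and to work out what this does to alignment.

\section{Methods}\label{sec:methods}

We use the toy head of \citet{flc} with fixed features. The query features $x_1,\dots,x_K$ are orthonormal, and so are the key features $y_1,\dots,y_K$. The query token is $r=\sum_i f_ix_i$. There are $m\ge2$ key tokens $s_1,\dots,s_m$, built in the same way from the $y_i$. All feature strengths are independent, each the product of a Bernoulli$(p)$ and a $U(0,1)$ variable, with $0<p\le1$. We rescale strengths to have variance one. Their mean is then
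\[
\mu=\sqrt{3p/(4-3p)}>0 .
\]

Pair $(x_i,y_i)$ has weight $t_i$, where $t_1\ge\dots\ge t_K\ge0$. The target logit is $\sum_i t_i(x_i^\top r)(y_i^\top s_j)$, and the head's logit is $r^\top\Omega s_j$. The loss $\cL(\Omega)$ is the expected cross-entropy from the target softmax to the head's softmax. An \emph{optimal head} is any global minimizer of $\cL$ among matrices of rank at most $H$. The loss does not see directions outside the spans of the features, so we take $\Omega$ to vanish on them.

Write $\Omega=\sum_{k\le H}\sigma_ku_kv_k^\top$ with $\sigma_1\ge\dots\ge\sigma_H$. Relative attention on key $j$ decomposes as
\begin{equation}\label{eq:sad}
r^\top\Omega\tilde s_j=\sum_{k\le H}(r^\top u_k)\,\sigma_k\,(v_k^\top\tilde s_j),
\qquad \tilde s_j=s_j-\frac1{m-1}\sum_{i\ne j}s_i .
\end{equation}
Since $\tilde s_j$ is centered, isotropic and independent of $r$, these $H$ terms are uncorrelated. The fraction of the variance due to term $k$ is
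\begin{equation}\label{eq:share}
\sh_k=\frac{(v_k^\top\bar b)^2+\sigma_k^2}{\|\bar b\|^2+\|\Omega\|_F^2},
\qquad \bar b=\Omega^\top\E r .
\end{equation}

\textbf{Why these assumptions?} Orthonormal features are the best case for alignment. If $H\ge K$ and the weights are distinct and positive, the optimal head equals the teacher and alignment is exact. Any failure is therefore due to overload. As $K$ grows we hold the \emph{logit scale} $\beta=\|t\|$ fixed. It can have any positive value, so attention can be as peaked as we like.

\section{The Last Singular Vector Detaches}

We first describe the optimal head. Precise statements and all proofs are in Appendix~\ref{app}.

\begin{thm}
(Informal) Suppose each pair supplies a small part of the logit. Then an optimal head is the sum of two pieces. One has rank one and reads the key direction $\sum_i t_iy_i$. The other is obtained by projecting that direction out of the teacher, truncating to rank $H-1$, and multiplying by an explicit constant.
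\end{thm}

The direction $\sum_it_iy_i$ is what the average query looks for, so we call the first piece the \emph{mean channel}. It is not in general a term of the SVD, because its query side overlaps the other piece. That overlap has a striking effect.

\begin{thm}
(Informal) Let the weights follow any smooth decreasing profile, and let $H/K\to h\in(0,1)$. Then for every optimal head:
\begin{itemize}
\item $\sigma_2,\dots,\sigma_{H-1}$ follow the profile, but $\sigma_H/\sigma_{H-1}$ converges to a limit strictly between $0$ and $1$;
\item the largest cosine between $u_H$ or $v_H$ and any feature tends to $0$;
\item $\sh_H$ has a positive limit, while $\sh_k\to0$ uniformly for $1<k<H$.
\end{itemize}
\end{thm}

\emph{Why the last one?} Let $\lambda_1,\dots,\lambda_{H-1}$ be the squared singular values of the truncated piece, and $z_k$ their couplings to the mean channel. The squared singular values of the whole head solve an equation of the form
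\[
\theta=\text{const}-\sum_{k<H}\frac{z_k^2}{\lambda_k-\theta}.
\]
Levels above $\theta$ push it down, and levels below push it up. Truncation removes the lower levels and leaves a sharp edge. At that edge the sum behaves like a harmonic series and diverges, so one root is pushed out however weak the coupling is. This is Cooper's mechanism, with the rank constraint supplying the cutoff. Most of the proof goes into deriving this equation from the softmax loss and showing that the coupling never vanishes.

\section{Sparse Attention Decomposition Without Alignment}

We next consider a head of fixed rank facing a long tail of pairs.

\begin{thm}
(Informal) Fix $H\ge2$, let $t_i\propto i^{-\alpha}$ with $0<\alpha\le\frac12$, and let $K\to\infty$. Then $(u_k,v_k)$ aligns with $(x_k,y_k)$ for every $k<H$. The vector $v_H$ aligns with $\sum_it_iy_i$ and with no feature. Moreover $\sigma_H/\sigma_{H-1}\to0$, while $\sh_H\to1$.
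\end{thm}

A tiny singular value can dominate because the mean query has length $\mu\sqrt K$. A small weight along it produces a large logit.

\citet{flc} measure the sparsity of the terms $z_1,\dots,z_H$ in \eqref{eq:sad} by $S=(\frac1H\sum|z_k|)^2/(\frac1H\sum z_k^2)$. For this head $S$ tends to its minimum value $1/H$, and the dominant term belongs to the smallest singular value. These are the two signatures reported for Pythia. Here they point to the only singular direction that is not a feature pair.

\begin{tcolorbox}[colback=red!5!white,colframe=red!50!black,title=Results: Overloaded Heads]
\begin{itemize}
\item The singular direction with the least weight can matter most for attention.
\item SAD does not certify that the selected directions are features, even for an optimal head with orthonormal features.
\end{itemize}
\end{tcolorbox}

\section{Alignment Has a Sharp Overload Threshold}

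To resolve individual singular vectors when weights are closely spaced, we pass to the limit of weak logits. We use linearly declining weights, as in the overload experiments of \citet{flc}.

\begin{thm}
(Informal) Let $t\propto(K,K-1,\dots,1)$, in the weak-logit limit. For all $K>H$, each direction $k<H$ has cosine at least $\frac2\pi\cdot\frac{H-k}{H-k+2}$ with pair $k$ or pair $k+1$. If $K-H\sim\vartheta K/\ln K$, then all $H$ directions align with their pairs when $\vartheta<2$, and the last aligns with no feature when $\vartheta>2$.
\end{thm}

So in this limit only the last singular vector can lose contact with the features, whatever the overload. The threshold does not depend on $p$ or $m$.

\section{Discussion}

Theorem~1 suggests a check for real models. Compute $\bar b=\Omega^\top\E r$ from a sample of queries, and ask how much of a selected term in \eqref{eq:sad} comes from $v_k^\top\bar b$. In the setting of Theorem~3, projecting $\bar b$ out of the key side of $\Omega$ removes the spurious direction and keeps the $H-1$ aligned ones.

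\paragraph{Limitations.} We study global minimizers with fixed orthonormal features, and do not analyze training dynamics. In Theorems~1--3 many pairs are active at once and each is weak. Rare pairs that decide attention on their own may behave differently. The gap in Theorem~2 can be small when the overload is mild. The overload experiments of \citet{flc} have $K\le20$ and learned features, so our agreement with them is qualitative. We have run no experiments, and do not claim that this mechanism is the one at work in Pythia.

\section{Conclusions}

An overloaded head does not just keep its strongest features. It sets aside a dimension for the average query, and the SVD shows this as a separate, smallest singular value. The corresponding direction is important for attention but is not a feature. It should be examined separately when singular vectors are used for interpretation.

\begin{thebibliography}{99}
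\bibitem[Benaych-Georges and Nadakuditi(2012)]{bgn} F.~Benaych-Georges and R.~R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{J. Multivariate Anal.}, 111, 2012.
\bibitem[Cadima and Jolliffe(2009)]{cadima} J.~Cadima and I.~Jolliffe. On relationships between uncentred and column-centred principal component analysis. \emph{Pakistan J. Statist.}, 25, 2009.
\bibitem[Chlon and Chlon(2026)]{chlon} M.~Chlon and L.~Chlon. Symmetry breaking is the price of finite capacity. arXiv:2610.36138, 2026.
\bibitem[Cooper(1956)]{cooper} L.~N. Cooper. Bound electron pairs in a degenerate Fermi gas. \emph{Phys. Rev.}, 104, 1956.
\bibitem[Franco and Crovella(2024)]{fc24} G.~Franco and M.~Crovella. Sparse attention decomposition applied to circuit tracing. arXiv:2410.00340, 2024.
\bibitem[Franco et~al.(2026)]{flc} G.~Franco, C.~Loughridge, and M.~Crovella. Singular vectors of attention heads align with features. \emph{ICML}, 2026. arXiv:2602.13524.
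\bibitem[Golub(1973)]{golub} G.~H. Golub. Some modified matrix eigenvalue problems. \emph{SIAM Review}, 15, 1973.
\bibitem[Izenman(1975)]{izenman} A.~J. Izenman. Reduced-rank regression for the multivariate linear model. \emph{J. Multivariate Anal.}, 5, 1975.
\bibitem[Lee et~al.(2026)]{lee} A.~Lee, Y.~Belinkov, F.~Vi\'egas, and M.~Wattenberg. Decomposing query-key feature interactions using contrastive covariances. arXiv:2602.04752, 2026.
\bibitem[Merullo et~al.(2024)]{merullo} J.~Merullo, C.~Eickhoff, and E.~Pavlick. Talking heads: Understanding inter-layer communication in transformer language models. \emph{NeurIPS}, 2024.
\bibitem[Staats et~al.(2025)]{staats} M.~Staats, M.~Thamm, and B.~Rosenow. Small singular values matter: A random matrix analysis of transformer models. \emph{NeurIPS}, 2025. arXiv:2410.17770.
\bibitem[Wedin(1972)]{wedin} P.-\AA. Wedin. Perturbation bounds in connection with singular value decomposition. \emph{BIT}, 12, 1972.
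\bibitem[Yin et~al.(2020)]{yin} M.~Yin, Z.~Yao, Y.~Cao, X.~Li, Z.~Zhang, S.~Lin, and H.~Hu. Disentangled non-local neural networks. \emph{ECCV}, 2020.
\end{thebibliography}

\appendix
\setcounter{thm}{0}

\section{Theoretical Results}\label{app}

\subsection{Roadmap to the Theorems}
\begin{description}
\item[Theorem 1] describes optimal heads in operator norm. A single singular direction can change the loss by only $o(1)$, so we first locate the head coarsely and then refine using the gradient.
\item[Theorems 2 and 3] apply this description to smooth profiles and to long tails.
\item[Theorem 4] solves the weak-logit limit. It does not use Theorems 1--3.
\end{description}

\subsection{Analysis of the Softmax Head}

\subsubsection{Setting}

\paragraph{Notation.} We identify both $x_i$ and $y_i$ with $e_i\in\mathbb R^K$ and put $T=\diag(t)$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $o(\cdot)$ for vectors and matrices refers to it. Constants $C$ do not depend on $K$ or $H$. Let $\rn(N)$ be the vector of squared row norms of a matrix $N$. Comparing row by row gives
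\begin{equation}\label{eq:rn}
\|\rn(N)-\rn(N')\|\le(\|N\|+\|N'\|)\,\|N-N'\|_F .
\end{equation}

\paragraph{Strengths.} Put $\tilde f=f-\mu\one$. The third central moment $\mu_3$ of a strength satisfies
\begin{equation}\label{eq:mu3}
0\le\mu\mu_3=\frac{18(1-p)^2}{(4-3p)^2}\le\frac98 .
\end{equation}
We use two standard inequalities:
\begin{equation}\label{eq:tools}
\Var\psi(f)\le C\,\E\|\nabla\psi(f)\|^2,
\qquad
\E\|y\|^k\le C_k(\E\|y\|^2)^{k/2}\quad(k\ge2).
\end{equation}
Here $\psi$ is smooth and $y$ is any vector that is affine in the strengths. For one strength before rescaling, the first follows from $\E(\psi(f)-\psi(0))^2\le p\int_0^1\psi'^2\le\E\psi'(f)^2$. The Efron--Stein inequality extends it to many strengths. The second holds for each coordinate of $y$ because strengths are bounded and independent, and Minkowski's inequality extends it to vectors.

\paragraph{Training objective.} Centering the keys does not change attention. With $g_j=s_j-\mu\one$,
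\[
\cL(\Omega)=\E\big[\Phi(b)-b^\top\nabla\Phi(a)\big],
\qquad a=Tf,\quad b=\Omega^\top f,
\qquad \Phi(y)=\E\log\sum_{j\le m}e^{y^\top g_j}.
\]
The means of $a$ and $b$ are $\bar a=\mu t$ and $\bar b=\mu\Omega^\top\one$. For independent standard Gaussians $G_j$, define
\[
\varphi(s)=\E\log\sum_{j\le m}e^{sG_j},\qquad \kappa(s)=\varphi'(s)/s,\qquad \chi(s)=\kappa'(s)/s .
\]

\paragraph{Assumption.} In this subsection $m,p,\beta$ are fixed, $2\le H<K$, and as $K\to\infty$,
\begin{equation}\label{eq:ass}
\|t\|=\beta,\qquad \varepsilon:=t_1\to0,\qquad \sum_{i\le H}t_i^2\to\gamma\beta^2 .
\end{equation}
Put $s_a=\beta\sqrt{\mu^2+1}$ and $s_*=\beta\sqrt{\mu^2+\gamma}$. Define $c$ by $\varphi'(cs_*)=\kappa(s_a)s_*$, and put $s_b=cs_*$. Lemma~\ref{lem:phi}(i) shows that there is a unique solution and that $0<c\le1$. We write $\kappa_a,\chi_a,\kappa_b,\chi_b$ for the values of $\kappa,\chi$ at $s_a$ and $s_b$. Thus $c\kappa_b=\kappa_a$.

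\subsubsection{Lemmas}

\begin{lemma}\label{lem:phi}
(i) For $s>0$ we have $\kappa(s)>0$, $\chi(s)<0$ and $\kappa(s)+s^2\chi(s)=\varphi''(s)>0$.

(ii) Everywhere $0\preceq\nabla^2\Phi\preceq mI$. If $\|b\|\le R$, then $\nabla^2\Phi(b)\succeq C_R^{-1}I$.

(iii) If $0<s=\|b\|\le R$, then each of
\[
|\Phi(b)-\varphi(s)|,\qquad \|\nabla\Phi(b)-\kappa(s)b\|,\qquad \|\nabla^2\Phi(b)-\kappa(s)I-\chi(s)bb^\top\|
\]
is at most $C_R\|b\|_\infty$.
\end{lemma}

\begin{proof}
Let $\pi_j$ denote softmax weights.

(i) The quantity $\varphi''(s)$ is the expected variance of the $G_j$ under the weights $\pi_j(sG)$, so it is positive. Gaussian integration by parts gives $\kappa(s)=1-\E\sum_j\pi_j(sG)^2>0$. Almost surely,
\[
\frac d{ds}\sum_j\pi_j^2=2\sum_{j<k}\pi_j\pi_k(\pi_j-\pi_k)(G_j-G_k)>0,
\]
so $\chi<0$.

(ii) For a unit vector $y$, put $X_j=b^\top g_j$ and $Y_j=y^\top g_j$. Then $y^\top\nabla^2\Phi(b)y=\E\Psi(X,Y)$, where
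\[
0\le\Psi(X,Y)=\sum_{j<k}\pi_j(X)\pi_k(X)(Y_j-Y_k)^2\le\|Y\|^2 .
\]
This gives the first claim. Next, $Y_1-Y_2$ has second moment $2$ and bounded fourth moment, and $\mathbb P(\|X\|_\infty>L)\le mR^2/L^2$. For large $L=L(R)$, Cauchy--Schwarz gives $\E[(Y_1-Y_2)^2;\|X\|_\infty\le L]\ge1$. On that event $\pi_1\pi_2\ge e^{-4L}/m^2$.

(iii) We use Lindeberg's method. Replace the $m$ centered strengths of feature $i$ by standard Gaussians, one $i$ at a time. The function $\Psi$ is quadratic in $Y$, and its coefficients have bounded derivatives in $X$. The first two moments match, so by Taylor's theorem step $i$ changes $\E\Psi$ by at most $C(|b_i|^3+b_i^2|y_i|+|b_i|y_i^2)$. These errors sum to at most $C_R\|b\|_\infty$. For Gaussian keys $\Phi(b)$ becomes $\varphi(\|b\|)$, whose Hessian is $\kappa I+\chi bb^\top$. This proves the third bound. The two functions have the same value and gradient at $0$, so integrating along $[0,b]$ gives the other two.
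\end{proof}

Let $\cB(b,b')=\Phi(b)-\Phi(b')-(b-b')^\top\nabla\Phi(b')$. If $\|b'\|\le R$, then Lemma~\ref{lem:phi}(ii) and convexity give $\cB(b,b')\ge C_R^{-1}\min(\|b-b'\|^2,\|b-b'\|)$. Suppose also that $b$ and $b'$ are linear in $f$. Then \eqref{eq:tools} and the Paley--Zygmund inequality give
\begin{equation}\label{eq:breg}
\E\cB(b,b')\ge C_R^{-1}\min(d^2,d),\qquad d^2=\E\|b-b'\|^2 .
\end{equation}
Since $\cL(\Omega)-\cL(T)=\E\cB(b,a)$, the loss is coercive and optimal heads exist. From now on $\Omega$ is any one of them.

\begin{lemma}\label{lem:coarse}
There is an orthogonal projector $P$ of rank at most $H+1$ such that
\[
\|TP\|_F^2\to\gamma\beta^2,\qquad \|\Omega-cTP\|_F\to0,\qquad \|\bar b-c\bar a\|\to0 .
\]
Also, in probability, $\|a\|\to s_a$, $\|b\|\to s_b$ and $\|a\|_\infty+\|b\|_\infty\to0$.
\end{lemma}

\begin{proof}
Let $P$ be any orthogonal projector with $Pt=t$, and put
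\[
s_P^2=\E\|Pa\|^2=\mu^2\beta^2+\|TP\|_F^2 .
\]
Define $c_P\in(0,1]$ by $\varphi'(c_Ps_P)=\kappa_as_P$, and put $b_P=c_PPa$. Note that $b_I=a$.

The following estimates are uniform in $P$. We have $\|b_P\|\le C$ surely, and $\Var\|b_P\|^2\le C\varepsilon^2$ by \eqref{eq:tools}. Each coordinate of $b_P$ has mean at most $\mu\varepsilon$ and variance at most $\varepsilon^2$, so $\E\sum_i(b_P)_i^4\le C\varepsilon^2$. Hence $\|b_P\|-c_Ps_P\to0$ and $\|b_P\|_\infty\to0$ in probability. Lemma~\ref{lem:phi}(iii) now gives
\[
\E\Phi(b_P)=\varphi(c_Ps_P)+o(1),\qquad \E\|\nabla\Phi(b_P)-\kappa_aPa\|^2=o(1).
\]

Take any matrix $N=NP$, and put $b'=N^\top f$ and $d^2=\E\|b'-b_P\|^2$. Since $b'$ lies in the range of $P$, we have $b'^\top a=b'^\top Pa$. So replacing $\nabla\Phi(a)$ by $\nabla\Phi(b_P)$ in $\cL(N)$ costs $o(1+d)$, and
\begin{equation}\label{eq:value}
\cL(N)=V(s_P)+\E\cB(b',b_P)+o(1+d),\qquad V(s)=\min_{z\ge0}\,[\varphi(z)-\kappa_asz].
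\end{equation}
The function $V$ is continuous and strictly decreasing on $[\mu\beta,s_a]$.

First let $P$ project onto the span of $t,e_1,\dots,e_{H-1}$, and take $N=c_PTP$. This matrix has rank at most $H$, and $s_P\to s_*$. So $\cL(\Omega)\le V(s_*)+o(1)$.

Now let $P$ project onto the span of $t$ and the row space of $\Omega$, and take $N=\Omega$. Then $\|TP\|_F^2\le\sum_{i\le H+1}t_i^2$, so $s_P\le s_*+o(1)$. Equations \eqref{eq:breg} and \eqref{eq:value} force $d\to0$ and $s_P\to s_*$, and hence $c_P\to c$. All claims follow, because $d^2=\E\|b-b_P\|^2=\|\bar b-c_P\bar a\|^2+\|\Omega-c_PTP\|_F^2$.
\end{proof}

\begin{lemma}\label{lem:lin}
We have
\[
\E[\tilde f\,\nabla\Phi(b)^\top]=\kappa_b\Omega+\chi_b\big(\Omega\bar b+\tfrac12\mu_3\rn(\Omega)\big)\bar b^\top+o(\|\Omega\|).
\]
The same holds with $a$ and $T$ in place of $b$ and $\Omega$.
\end{lemma}

\begin{proof}
For a unit vector $y$, let $\psi(f)=y^\top\nabla\Phi(b)-\kappa_by^\top b-\frac12\chi_b(y^\top\bar b)\|b\|^2$. Then
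\[
\nabla\psi=\Omega\Big[\big(\nabla^2\Phi(b)-\kappa_bI-\chi_bbb^\top\big)y+\chi_b\,\big(y^\top(b-\bar b)\big)\,b\Big].
\]
The matrix in round brackets tends to $0$ in probability, by Lemmas~\ref{lem:phi}(iii) and~\ref{lem:coarse}. Its norm is at most $C(1+\|b\|^2)$, and all moments of $\|b\|$ are bounded, so it tends to $0$ in $L^2$. Also $\E(y^\top(b-\bar b))^4\le C\|\Omega\|^4\to0$. By \eqref{eq:tools}, $\Var\psi=o(\|\Omega\|^2)$ uniformly in $y$.

The $\tilde f_i$ are centered and orthonormal in $L^2$, so Bessel's inequality gives $\|\E[\tilde f\psi]\|=o(\|\Omega\|)$. Finally, $\E[\tilde fb^\top]=\Omega$ and $\E[\tilde f\|b\|^2]=2\Omega\bar b+\mu_3\rn(\Omega)$. The proof for $T$ is identical.
\end{proof}

\subsubsection{Results}

Put $\hat t=t/\beta$, $Q=I-\hat t\hat t^\top$ and $\hat b=\bar b/\|\bar b\|$. By Lemma~\ref{lem:coarse}, $\hat b=\hat t+o(1)$.

\begin{thm}\label{thm:structure}
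\emph{\textbf{Mean Channel and Truncation.}} Assume \eqref{eq:ass}. Every optimal head has the form
\[
\Omega=\Omega_0+w\hat b^\top,
\]
where $\Omega_0$ is the sum of the $H-1$ leading terms of an SVD of a matrix $Z$ with
\[
Z=cTQ+o(\varepsilon),\qquad Z\hat b=0,\qquad \one^\top Z=0 .
\]
Moreover $\one^\top w\to c\beta$. With $P$ as in Lemma~\ref{lem:coarse},
\begin{equation}\label{eq:w}
w=\alpha_0\rn(T)+\alpha_1\rn(TP)+\eta\one/K+o(\varepsilon),
\end{equation}
for constants $\alpha_0>0$, $\alpha_1\ge0$ and $\eta$ that depend only on $m,p,\beta,\gamma$.
\end{thm}

\begin{proof}
Put $\hat Q=I-\hat b\hat b^\top$, $\Omega_0=\Omega\hat Q$ and $w=\Omega\hat b$. The vector $\hat b$ is a multiple of $\Omega^\top\one$. Hence $\Omega_0$ has rank at most $H-1$, $\one^\top\Omega_0=0$, and $\one^\top w=\|\bar b\|/\mu\to c\beta$.

\emph{Step 1: the gradient.} Let $J=I-\one\one^\top/K$ and $M=\|\Omega\|+\varepsilon$, and define
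\[
\Gamma=J\nabla\cL(\Omega)=J\,\E\big[\tilde f(\nabla\Phi(b)-\nabla\Phi(a))^\top\big].
\]
We have $Tt=\rn(T)=O(\varepsilon)$, $\rn(\Omega)=O(M)$ and $JTQ=TQ$. So Lemma~\ref{lem:lin} gives
\begin{align}
\Gamma\hat Q&=\kappa_b\Omega_0-\kappa_aTQ+o(M),\label{eq:g1}\\
\Gamma\hat b&=J\Big[\Lambda_bw+\tfrac12\chi_bc\beta\mu\mu_3\rn(\Omega)-\beta^{-1}\Lambda_a\rn(T)\Big]+o(M),\label{eq:g2}
\end{align}
where
\[
\Lambda_b=\kappa_b+\chi_bc^2\beta^2\mu^2,\qquad \Lambda_a=\kappa_a+\chi_a\beta^2\big(\mu^2+\tfrac12\mu\mu_3\big).
\]
Since $\chi<0$, we have $\Lambda_b\ge\varphi''(s_b)>0$. Using also \eqref{eq:mu3}, $\Lambda_a\ge\varphi''(s_a)>0$.

\emph{Step 2: the mean channel.} If $y$ is in the row space of $\Omega$, then adding $xy^\top$ to $\Omega$ does not raise its rank. So optimality gives $\Gamma y=0$. This applies to $\hat b$ and to the row space of $\Omega_0$. From \eqref{eq:g1} we get $\|\Omega_0\|\le c\varepsilon+o(M)$.

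Next, $\rn(\Omega)=\rn(\Omega_0)+\rn(w)$ has norm at most $C\|\Omega_0\|+\|w\|^2$, and $\|w\|^2=o(M)$ because $\|\Omega\|\to0$. So \eqref{eq:g2} gives $\|Jw\|\le C\varepsilon+o(M)$. Also $\|w-Jw\|=|\one^\top w|/\sqrt K\le C\varepsilon$, since $\beta\le\varepsilon\sqrt K$. Together these bounds give $M\le C\varepsilon+o(M)$, so $M=O(\varepsilon)$.

Now \eqref{eq:rn} and Lemma~\ref{lem:coarse} give $\rn(\Omega)=c^2\rn(TP)+o(\varepsilon)$. Substituting in \eqref{eq:g2}, and using $\one^\top w\to c\beta$, yields \eqref{eq:w} with
\[
\alpha_0=\frac{\Lambda_a}{\beta\Lambda_b},\qquad
\alpha_1=-\frac{\chi_bc^3\beta\mu\mu_3}{2\Lambda_b},\qquad
\eta=c\beta-(\alpha_0+\alpha_1\gamma)\beta^2 .
\]

\emph{Step 3: a quadratic upper bound.} Call $\Delta$ \emph{admissible} if it has rank at most $2$, $\|\Delta\|\le4\varepsilon$, $\Delta\hat b=0$ and $\one^\top\Delta=0$. Put $\xi=\Delta^\top f=\Delta^\top\tilde f$. Then $\E\|\xi\|^2=\|\Delta\|_F^2$ and $\E\|\xi\|^4\le C\|\Delta\|_F^4$. By Taylor's theorem,
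\[
\cL(\Omega+\Delta)-\cL(\Omega)=\langle\Gamma\hat Q,\Delta\rangle+\int_0^1(1-s)\,\E\big[\xi^\top\nabla^2\Phi(b+s\xi)\xi\big]\,ds .
\]
By Lemma~\ref{lem:phi}(iii), $\nabla^2\Phi(b+s\xi)-\kappa_bI-\chi_bbb^\top\to0$ in probability. The row space of $\Delta$ contains $\xi$ and is orthogonal to $\bar b$. The projection of $b$ onto it therefore has mean square at most $2\|\Omega\|^2\to0$. So the compression of $\nabla^2\Phi(b+s\xi)-\kappa_bI$ to this space is bounded and tends to $0$ in probability, uniformly in $s$ and $\Delta$. By Cauchy--Schwarz, the integral equals $\frac12(\kappa_b+o(1))\|\Delta\|_F^2$.

Hence there are numbers $\hat\kappa\to\kappa_b$ such that, for all admissible $\Delta$,
\begin{equation}\label{eq:major}
\cL(\Omega+\Delta)-\cL(\Omega)\le\tfrac12\hat\kappa\big(\|Z'-\Delta\|_F^2-\|Z'\|_F^2\big),
\qquad Z'=-\Gamma\hat Q/\hat\kappa .
\end{equation}
Put $Z=\Omega_0+Z'$. By \eqref{eq:g1} it has the three stated properties, and $\|Z'\|\le(2+o(1))\varepsilon$.

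\emph{Step 4: truncation.} The left side of \eqref{eq:major} is nonnegative whenever $\Omega_0+\Delta$ has rank at most $H-1$. Take $\Delta=Z'yy^\top$, with $y$ a unit vector in the row space of $\Omega_0$. This gives $Z'y=0$. In the same way, $x^\top Z'=0$ for $x$ in the column space of $\Omega_0$. So SVDs of $\Omega_0$ and $Z'$ combine into an SVD of $Z$.

Finally, let $\Delta$ add the leading SVD term of $Z'$ and remove the $(H-1)$st SVD term of $\Omega_0$, which may be zero. Then \eqref{eq:major} gives $\sigma_{H-1}(\Omega_0)\ge\|Z'\|$. Thus $\Omega_0$ consists of the leading terms.
\end{proof}

\begin{thm}\label{thm:detach}
\emph{\textbf{Detachment at Every Overload Ratio.}} Let $\tau\in C^2[0,1]$ satisfy $\tau\ge0$, $\tau'<0$ and $\int\tau^2=\beta^2$. Let $t_i\propto\tau(i/K)$ with $\|t\|=\beta$, and let $H/K\to h\in(0,1)$. There are constants $\theta_*\in(0,\tau(h)^2)$ and $\zeta>0$ such that every sequence of optimal heads satisfies:
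\begin{enumerate}
\item[(a)] $\sqrt K\sigma_k=c\,\tau(k/K)+o(1)$ uniformly for $1<k<H$, while $\sqrt K\sigma_H\to c\sqrt{\theta_*}$;
\item[(b)] $\|u_H\|_\infty\to0$ and $\|v_H\|_\infty\to0$;
\item[(c)] $\sh_H\to\zeta$ and $\max_{1<k<H}\sh_k\to0$.
\end{enumerate}
\end{thm}

\begin{proof}
Assumption \eqref{eq:ass} holds with $\varepsilon\asymp K^{-1/2}$. For $P$ as in Lemma~\ref{lem:coarse},
\[
\sum_i|t_i^2-t_H^2|\,|P_{ii}-1_{i\le H}|=\sum_{i\le H}t_i^2-\|TP\|_F^2+t_H^2(\tr P-H)\le o(1).
\]
Since $\tau$ is strictly decreasing, $\sum_i|P_{ii}-1_{i\le H}|=o(K)$. As $\rn(TP)_i=t_i^2P_{ii}$, we may replace $P_{ii}$ by $1_{i\le H}$ in \eqref{eq:w}.

Let $\tilde\Omega,\tilde Z,\tilde w$ be $\Omega,Z,w$ multiplied by $\sqrt K/c$, and let $\theta_k=K\sigma_k^2/c^2$. For a function $g$ on $[0,1]$, write $[g]$ for the vector with entries $K^{-1/2}g(i/K)$. Theorem~\ref{thm:structure} gives
\[
\tilde Z=\sqrt K\,TQ+o(1),\qquad \tilde w=[\omega]+o(1),\qquad
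\omega=\frac{(\alpha_0+\alpha_11_{[0,h]})\tau^2+\eta}{c}.
\]

\emph{Step 1: an arrowhead matrix.} Let $(\lambda_k,\psi_k)_{k\le K}$ be the eigenpairs of $\tilde Z^\top\tilde Z$, in decreasing order, from the SVD in Theorem~\ref{thm:structure}. Put $z_k=\psi_k^\top\tilde Z^\top\tilde w$. Interlacing gives $t_{k+1}\le\sigma_k(TQ)\le t_k$, so $\lambda_k=\tau(k/K)^2+o(1)$ uniformly for $k\le H$. Thus $\psi_1,\dots,\psi_{H-1},\hat b$ is an orthonormal basis of the row space of $\Omega$. In this basis,
\begin{equation}\label{eq:arrow}
\tilde\Omega^\top\tilde\Omega=
\begin{pmatrix}\diag(\lambda_k)_{k<H}&(z_k)_{k<H}\\ (z_k)_{k<H}^\top&\|\tilde w\|^2\end{pmatrix}.
\end{equation}
Interlacing again gives $\lambda_k\le\theta_k\le\lambda_{k-1}$ for $1<k<H$. This is the first half of (a).

\emph{Step 2: the limiting couplings.} On $L^2[0,1]$, let $\mathsf Q$ be the projector orthogonal to $\tau$. Let $\mathsf A=\mathsf Q\tau^2\mathsf Q$, where $\tau^2$ acts by multiplication, and let $\mathsf z=\mathsf Q(\tau\omega)$. By convergence of Riemann sums, every polynomial $q$ satisfies
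\begin{equation}\label{eq:poly}
\sum_{k\le K}q(\lambda_k)z_k\psi_k=q(\tilde Z^\top\tilde Z)\tilde Z^\top\tilde w=[q(\mathsf A)\mathsf z]+o(1),
\end{equation}
and $q(\mathsf A)\mathsf z$ is bounded and piecewise continuous. So $\sum_kz_k^2\delta_{\lambda_k}$ converges weakly to the spectral measure $\nu$ of $\mathsf A$ at $\mathsf z$.

Put $\lambda_-=\tau(h)^2$ and $\lambda_+=\tau(0)^2$. An eigenfunction $g$ of $\mathsf A$ with eigenvalue $\lambda_-$ would make $(\tau^2-\lambda_-)g$ a multiple of $\tau$. This is impossible for nonzero $g\in L^2$, so $\nu$ has no atom at $\lambda_-$. Therefore
\[
\nu_K^+:=\sum_{k<H}z_k^2\delta_{\lambda_k}\ \longrightarrow\ \nu^+:=\nu|_{(\lambda_-,\infty)}\quad\text{weakly}.
\]

\emph{Step 3: the coupling does not vanish.} Fix $x_0\in(0,h)$. Put $\lambda=\tau(x_0)^2$ and $y=\tau\cdot(\omega-\omega(x_0))$, so that $\mathsf Qy=\mathsf z$. For nonreal $s$, the Schur complement formula gives
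\[
\int\frac{d\nu(\lambda')}{\lambda'-s}=\mathcal G_{yy}-\frac{\mathcal G_{y\tau}^2}{\mathcal G_{\tau\tau}},
\qquad \mathcal G_{uv}=\int_0^1\frac{uv}{\tau^2-s}\,dx .
\]
Let $s\to\lambda+i0$. Since $y$ is Lipschitz near $x_0$ and vanishes there, $\mathcal G_{yy}$ and $\mathcal G_{y\tau}$ have real limits. Moreover,
\[
c\,\frac{\omega(x)-\omega(x_0)}{\tau(x)^2-\lambda}=
\begin{cases}\alpha_0+\alpha_1,&x\le h,\\ \alpha_0+\alpha_1\lambda/(\lambda-\tau(x)^2),&x>h.\end{cases}
\]
Both values are at least $\alpha_0$, so the limit of $\mathcal G_{y\tau}$ is at least $\alpha_0\beta^2/c>0$.

Next, $\mathcal G_{\tau\tau}$ is the Stieltjes transform of a finite measure with density $\varrho(\tau(x)^2)=\tau(x)/(2|\tau'(x)|)$. This density is positive and Lipschitz on $[\lambda_--\delta,\lambda_+]$ for some $\delta>0$. So the limit of $\mathcal G_{\tau\tau}$ has imaginary part $\pi\varrho(\lambda)$ and modulus at most $C(1+|\ln(\lambda_+-\lambda)|)$. By Stieltjes inversion, the absolutely continuous part of $\nu$ has density
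\[
\frac{\varrho(\lambda)\,\mathcal G_{y\tau}^2}{|\mathcal G_{\tau\tau}|^2}\ge\frac{C^{-1}}{(1+|\ln(\lambda_+-\lambda)|)^2}
\qquad\text{on }(\lambda_-,\lambda_+).
\]
Consequently,
\begin{equation}\label{eq:diverge}
\int\frac{d\nu^+(\lambda)}{\lambda-\lambda_-}=\infty,
\qquad
\int\frac{d\nu^+(\lambda)}{(\lambda-\theta)^2}=\infty\quad\text{for all }\theta\in[\lambda_-,\lambda_+].
\end{equation}

\emph{Step 4: the detached root.} A number $\theta<\lambda_{H-1}$ is an eigenvalue of \eqref{eq:arrow} exactly when
\[
D_K(\theta):=\|\tilde w\|^2-\theta-\int\frac{d\nu_K^+(\lambda)}{\lambda-\theta}=0 .
\]
On $(-\infty,\lambda_-)$, the functions $D_K$ and their derivatives converge locally uniformly to a strictly decreasing function $D$ and its derivative. By \eqref{eq:diverge}, $D(\theta)\to-\infty$ as $\theta\uparrow\lambda_-$.

On the other hand, $D_K(0)$ is the squared distance from $\tilde w$ to the column space of $\Omega_0$, and that space is orthogonal to $\one$. So $D_K(0)\ge(\one^\top\tilde w)^2/K\to\beta^2$. Hence $D$ has a unique root $\theta_*\in(0,\lambda_-)$, and $\theta_H\to\theta_*$. This completes (a).

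\emph{Step 5: vectors and shares.} From \eqref{eq:arrow},
\begin{equation}\label{eq:vH}
\pm v_H=|D_K'(\theta_H)|^{-1/2}\Big(\hat b-\sum_{k<H}\frac{z_k\psi_k}{\lambda_k-\theta_H}\Big).
\end{equation}
Given $\delta>0$, choose a polynomial $q$ within $\delta$ of $1_{\lambda>\lambda_-}/(\lambda-\theta_*)$ in $L^2(\nu)$. By Step~2, the sum in \eqref{eq:vH} is within $\delta+o(1)$ of the vector \eqref{eq:poly}, whose entries are uniformly $o(1)$. The entries of $\hat b$ are also uniformly $o(1)$, and $|D_K'|\ge1$. So $\|v_H\|_\infty\to0$. Since
\[
\sqrt{\theta_H}\,u_H=\tilde Zv_H+(\hat b^\top v_H)\tilde w=\sqrt K\,TQv_H+(\hat b^\top v_H)[\omega]+o(1),
\]
we also get $\|u_H\|_\infty\to0$. This proves (b).

By \eqref{eq:share}, \eqref{eq:vH} and Lemma~\ref{lem:coarse},
\[
\sh_H\to\zeta=\frac{\mu^2}{(\mu^2+\gamma)\,|D'(\theta_*)|}>0 .
\]
For $1<k<H$, the eigenvalue equations read $(\lambda_l-\theta_k)\psi_l^\top v_k=-z_l\,\hat b^\top v_k$ for $l<H$. They imply
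\[
(\hat b^\top v_k)^2\int\frac{d\nu_K^+(\lambda)}{(\lambda-\theta_k)^2+\delta}\le1\qquad\text{for all }\delta>0 .
\]
Take any sequence of such indices $k$, and pass to a subsequence on which $\theta_k$ converges in $[\lambda_-,\lambda_+]$. Let $K\to\infty$ and then $\delta\to0$. By \eqref{eq:diverge}, $\hat b^\top v_k\to0$. Since $\sigma_k\to0$, this proves (c).
\end{proof}

\begin{thm}\label{thm:tail}
\emph{\textbf{Maximal Sparsity on a Misaligned Direction.}} Fix $H\ge2$ and $\|t\|=\beta$. Suppose that $\sum_it_i^4=o(t_1^2)$, and that $t_k/t_1$ converges to distinct limits for $k=1,\dots,H$. Then for every sequence of optimal heads:
\begin{enumerate}
\item[(a)] for $k<H$, $\sigma_k/t_k\to c$, $|u_k^\top x_k|\to1$ and $|v_k^\top y_k|\to1$;
\item[(b)] $\sigma_H>0$ for large $K$, $\sigma_H/\sigma_{H-1}\to0$, $v_H=\pm\hat t+o(1)$ and $\|v_H\|_\infty\to0$;
\item[(c)] $\sh_H\to1$, and the sparsity $S$ of the terms in \eqref{eq:sad} tends to $1/H$ in probability.
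\end{enumerate}
The hypotheses hold for $t_i\propto i^{-\alpha}$ with $0<\alpha\le\frac12$.
\end{thm}

\begin{proof}
Since $t_1^4=o(t_1^2)$, assumption \eqref{eq:ass} holds with $\gamma=0$. By hypothesis $\rn(T)=o(\varepsilon)$. So $T\hat t=o(\varepsilon)$ and $\rn(TP)=o(\varepsilon)$, and Cauchy--Schwarz gives $K^{-1/2}\le\|\rn(T)\|/\beta^2=o(\varepsilon)$. Theorem~\ref{thm:structure} therefore gives $w=o(\varepsilon)$ and $Z=cT+o(\varepsilon)$.

If a singular value is separated by order $\varepsilon$ from zero and from the others, then a perturbation of norm $o(\varepsilon)$ moves its singular vectors by $o(1)$ \citep{wedin}. Applied to $Z$, this gives
\[
\Omega=c\sum_{k<H}t_ke_ke_k^\top+o(\varepsilon).
\]
Applied to $\Omega$, it gives (a). Weyl's inequality gives $\sigma_H=o(\varepsilon)$.

The unit vector $\hat b=\hat t+o(1)$ lies in the row space of $\Omega$. Since $\|\hat t\|_\infty\to0$, part (a) gives $\hat b^\top v_k\to0$ for $k<H$. So $\Omega$ has rank $H$ and $v_H=\pm\hat b+o(1)$. This proves (b), and \eqref{eq:share} gives $\sh_H\to1$.

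The $k$th term of \eqref{eq:sad} is $(v_k^\top b)(v_k^\top\tilde s_j)$. For $k<H$ it tends to $0$ in $L^2$. For $k=H$ we have $|v_H^\top b|\to c\mu\beta$ in probability, and $v_H^\top\tilde s_j$ converges in law to a nondegenerate Gaussian because $\|v_H\|_\infty\to0$. So the ratio of any other term to the last tends to $0$ in probability, and $S\to1/H$.

For the power law, $\sum i^{-2\alpha}$ diverges and $i^{-2\alpha}\to0$. Hence $\sum_{i\le K}i^{-4\alpha}=o(\sum_{i\le K}i^{-2\alpha})$, which is the required condition.
\end{proof}

\subsection{Analysis of the Weak-Logit Limit}

\subsubsection{Setting}

Fix $1\le H<K$ and distinct positive weights. Let $\Omega_s$ be an optimal head for the teacher $sT$. Put $B=\E[aa^\top]=T^2+\mu^2tt^\top$. Its eigenvalues strictly interlace those of $T^2$, so they are simple. Let $\Pi$ project onto its top $H$ eigenvectors.

\begin{lemma}\label{lem:weak}
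As $s\to0$, $\Omega_s/s\to T\Pi$.
\end{lemma}

\begin{proof}
Comparing with the zero head and using \eqref{eq:breg} shows that $\Omega_s/s$ is bounded. Since $\nabla^2\Phi(0)=\frac{m-1}mI$, the rescaled loss $s^{-2}(\cL(sN)-\cL(sT))$ converges locally uniformly in $N$ to $\frac{m-1}{2m}\E\|(N-T)^\top f\|^2$. If $N=NP$ for an orthogonal projector $P$ of rank $H$, then
\[
\E\|(N-T)^\top f\|^2=\E\|(N-TP)^\top f\|^2+\tr\big(B(I-P)\big).
\]
So the limiting problem has the unique minimizer $T\Pi$.
\end{proof}

If strengths had mean zero, we would have $B=T^2$, and $T\Pi$ would keep the $H$ strongest pairs exactly.

\subsubsection{Results}

\begin{thm}\label{thm:threshold}
\emph{\textbf{Sharp Threshold.}} Let $t=(K,K-1,\dots,1)$, and let $(\sigma_k,u_k,v_k)_{k\le H}$ be the SVD of $T\Pi$.
\begin{enumerate}
\item[(a)] For each $k<H$ we have $t_{k+1}<\sigma_k<t_k$, and some $l\in\{k,k+1\}$ satisfies
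\[
\min\big(|u_k^\top x_l|,|v_k^\top y_l|\big)\ge\frac2\pi\cdot\frac{H-k}{H-k+2}.
\]
\item[(b)] Fix $p$ and $\vartheta>0$, and let $K-H\sim\vartheta K/\ln K$. If $\vartheta<2$, then $|u_k^\top x_k|\to1$ and $|v_k^\top y_k|\to1$ uniformly in $k\le H$. If $\vartheta>2$, then $\|u_H\|_\infty\to0$ and $\|v_H\|_\infty\to0$.
\end{enumerate}
\end{thm}

\begin{proof}
Relabel the coordinates so that coordinate $i$ has weight $i$, and put $n=K-H$.

\emph{Step 1: exact formulas.} The eigenvalues $\lambda_1<\dots<\lambda_K$ of $B$ are the zeros of
\[
F(x)=\mu^{-2}+\sum_{i\le K}\frac{i^2}{i^2-x}.
\]
They satisfy $j^2<\lambda_j$, and $\lambda_j<(j+1)^2$ for $j<K$. With $\rho_j=1/F'(\lambda_j)$, the unit eigenvectors are $\psi_j(i)=\sqrt{\rho_j}\,i/(\lambda_j-i^2)$, and $t^\top\psi_j=\mu^{-2}\sqrt{\rho_j}$. Partial fractions give $1/F=W+R$, where
\[
W(x)=\mu^2-\sum_{j>n}\frac{\rho_j}{\lambda_j-x},\qquad R(x)=\sum_{j\le n}\frac{\rho_j}{x-\lambda_j}.
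\]
In the basis $(\psi_j)_{j>n}$, the matrix $\Pi T^2\Pi$ has entries $\lambda_j1_{j=l}-\mu^{-2}\sqrt{\rho_j\rho_l}$. So the squared singular values $\theta=\sigma^2$ are the $H$ zeros of $W$. The singular vectors are
\[
v=\hat v/\|\hat v\|,\qquad u=Tv/\sigma,\qquad \hat v=\sum_{j>n}\frac{\sqrt{\rho_j}}{\lambda_j-\theta}\psi_j .
\]
Note that $W(i^2)=-R(i^2)$ and $1/F(\theta)=R(\theta)$. Wherever the right sides are defined, it follows that
\begin{equation}\label{eq:vhat}
\hat v(i)=\frac{i\,R(i^2)}{i^2-\theta},\qquad
\|\hat v\|^2\le\sum_{j\le K}\frac{\rho_j}{(\lambda_j-\theta)^2}=F'(\theta)R(\theta)^2 .
\end{equation}
The partial fraction expansion of the cotangent gives
\begin{equation}\label{eq:cot}
F(s^2)=\mu^{-2}+K+\frac12-\frac{\pi s}2\cot\pi s-\sum_{i>K}\frac{s^2}{i^2-s^2},
\end{equation}
and also
\[
F'(s^2)\le\sum_{i\ge1}\frac{i^2}{(i^2-s^2)^2}=\frac{\pi^2}{4\sin^2\pi s}\Big(1-\frac{\sin2\pi s}{2\pi s}\Big).
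\]
Hence, for $l>n$ and a noninteger singular value $\sigma>\sqrt{\lambda_n}$,
\begin{equation}\label{eq:cos}
|v(l)|\ge\frac{R(l^2)}{R(\sigma^2)}\cdot\frac{2l}{l+\sigma}\cdot\frac{|\sin\pi\sigma|}{\pi|l-\sigma|}\cdot\Big(1-\frac1{4\pi\sigma}\Big).
\end{equation}
On $(\lambda_n,\infty)$ the function $R$ is positive and decreasing, and $(x-\lambda_n)R(x)$ is nondecreasing.

\emph{Step 2: proof of (a).} For $i\ge n+2$, the function $W$ decreases from $+\infty$ to $-R(i^2)<0$ on $(\lambda_{i-1},i^2]$. This locates $H-1$ zeros. The remaining zero, $\sigma_H^2$, lies in $(-\infty,\lambda_{n+1})$, where $W$ is decreasing.

Fix $k<H$, and put $d=H-k$ and $i=n+1+d$. We have shown that $\sigma_k=i-\delta$ with $0<\delta<1$. If $\delta\le\frac12$, take $l=i$. Then $|u(l)|\ge|v(l)|$, and
\[
\frac{R(i^2)}{R(\sigma_k^2)}\ge\frac{\sigma_k^2-(n+1)^2}{i^2-(n+1)^2}\ge1-\frac1{2d}-\frac1{2(d+4)}.
\]
The third factor in \eqref{eq:cos} is at least $2/\pi$. The bound follows from
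\[
\frac1{2d}+\frac1{2(d+4)}+\frac1{4\pi(d+1)}\le\frac2{d+2}.
\]
If $\delta>\frac12$, take $l=i-1\ge d+1$. Then $R(l^2)\ge R(\sigma_k^2)$, and \eqref{eq:cos} gives
\[
|v(l)|\ge|u(l)|\ge\frac2\pi\Big(1-\frac1{2l}-\frac1{4l}-\frac1{4\pi l}\Big)\ge\frac2\pi\Big(1-\frac2{d+2}\Big).
\]

\emph{Step 3: asymptotics.} Now let $n\sim\vartheta K/\ln K$. For $s\le3n+1$, equation \eqref{eq:cot} reads $F(s^2)=K+o(K)-\frac{\pi s}2\cot\pi s$. So, uniformly for $j\le3n$, we have $\sqrt{\lambda_j}=j+(1+o(1))j/(2K)$. The term $i=j$ in $F'(\lambda_j)$ is then $(1+o(1))K^2/j^2$, and the other terms sum to $O(1)$. Therefore
\begin{equation}\label{eq:rho}
\rho_j=(1+o(1))\,j^2/K^2,\qquad \psi_j=e_j+o(1)\qquad(j\le3n).
\end{equation}
Suppose $s>0$ is at distance at least $\frac12$ from each of $1,\dots,n$. Then the $j$th term of $R(s^2)$ is
\begin{equation}\label{eq:term}
(1+o(1))\,\frac{j^2}{K^2(s+j)(s-j)}.
\end{equation}
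Dropping the negative terms and summing the harmonic series gives
\begin{equation}\label{eq:Rup}
KR(s^2)\le(1+o(1))\frac\vartheta2\min\Big(1,\frac sn\Big),\qquad sR(s^2)\le\frac C{\ln K}.
\end{equation}

\emph{Step 4: the case $\vartheta<2$.} Let $n<i\le K$, $\delta=(\ln K)^{-1/2}$ and $s=i-\delta$. By \eqref{eq:cot}, $F(s^2)\le K+C+s/(2\delta)$. So \eqref{eq:Rup} gives $F(s^2)R(s^2)\le\vartheta/2+o(1)<1$. But $F(x)R(x)\to+\infty$ as $x\uparrow i^2$. Hence $FR=1$, and so $W=0$, at some point of $(s^2,i^2)$.

This places one singular value in each interval $(i-\delta,i)$, and accounts for all $H$ of them. For the one near $i$,
\[
\frac{R(i^2)}{R(\sigma^2)}\ge\frac{\sigma^2-\lambda_n}{i^2-\lambda_n}=1-O(\delta).
\]
So \eqref{eq:cos} gives $|u(i)|\ge|v(i)|\ge1-o(1)$, uniformly in $i$.

\emph{Step 5: the case $\vartheta>2$.} At half-integers $s\le n$ we have $F(s^2)=(1+o(1))K$. Fix an integer $L\ge1$ and take $s=n-L+\frac12$. By \eqref{eq:term}, the negative terms of $KR(s^2)$ sum to $o(1)$. The terms with $s-n/\ln n\le j<s$ sum to $\vartheta/2+o(1)$, and the rest are positive. So $W(s^2)<0$, which means $\sigma_H<s$. Since $L$ is arbitrary,
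\[
\ell:=\lfloor n-\sigma_H\rfloor\to\infty .
\]
At a half-integer $s\sim n/\vartheta$, \eqref{eq:Rup} gives $W(s^2)>0$. So $\sigma_H\ge n/C$.

We now bound the coordinates of $u=u_H$ and $v=v_H$ in three ranges. For $i\le n$, the vector $v$ is orthogonal to $\psi_i$, so $v(i)=o(1)$ by \eqref{eq:rho}.

For $n<i\le2n$, consider the coefficients $\sqrt{\rho_j}/(\lambda_j-\sigma_H^2)$ of $\hat v$ with $i\le j\le i+\ell$. Each is within a constant factor of $1/(K(i-\sigma_H))$. So $|\psi_i^\top v|\le C/\sqrt\ell$, and again $v(i)=o(1)$. In both ranges $|u(i)|\le C|v(i)|$, because $\sigma_H\ge n/C$.

For $i>2n$, \eqref{eq:term} gives $0<R(i^2)\le Cn/K^2$. Also $\|\hat v\|^2\ge\sum_{n<j\le2n}\rho_j/\lambda_j^2\ge1/(CK^2n)$. By \eqref{eq:vhat}, $|v(i)|\le|u(i)|\le C\sqrt n/K\to0$.
\end{proof}

\end{document}
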